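# Faithfully Convex Approximations of the Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent program with faithfully convex data has no duality gap, but a second-order cone constraint can produce one. We study the cost of rewriting such a constraint in faithfully convex form, with any number of auxiliary variables. For the truncated cone $|x|\le t\le 1$, $x\in R^k$, $k\ge2$, no finite system is exact. An error of $\epsilon$ takes on the order of $k\log(1/(d^2\epsilon))$ convex polynomial inequalities of degree at most $d$ when $d^2\epsilon$ is small, and one inequality when $d^2\epsilon\ge100$. Thus, the linear approximation of Ben-Tal and Nemirovski is optimal in order even among convex quadratic systems. The same holds among geometric programs. Lower bounds with iterated-logarithmic losses are proved for uniformly faithful functions and, when $\epsilon$ is small relative to $k$, for separable functions.

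Let $f_0,f_1,\dots,f_m$ be finite convex functions on $R^n$, and consider the program

$$(P)\qquad \text{minimize } f_0(z)\ \text{ subject to }\ f_1(z)\le0,\dots,f_m(z)\le0 .$$

A finite convex function is *faithfully convex* if it is affine on every line that contains a nontrivial segment on which it is affine. Analytic convex functions are examples. Rockafellar (Ref. 1) proved that, when all the $f_i$ are faithfully convex and $(P)$ is consistent,

$$\inf(P)=\sup_{y\in R^m_+}\ \inf_{z\in R^n}\Big\{f_0(z)+\sum_{i=1}^m y_if_i(z)\Big\}. \tag{1}$$

Tseng (Ref. 2) obtained the same conclusion for separable functions.

Neither theorem covers the constraint $|x|\le t$, where $|x|$ is the Euclidean norm. Indeed, in the familiar problem of minimizing $e^{x_1}$ over $R^2$ subject to $|x|-x_2\le0$, the two sides of (1) are 1 and 0. One may still hope to bring this constraint within the scope of the theorems by describing it differently, with more variables and perhaps a small error.

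To make this precise, fix $k\ge2$ and put

$$Q_a=\{(x,t)\in R^k\times R \mid |x|\le t,\ a\le t\le1\}.$$

We use the truncated cone $Q_0$ and the set $Q_{1/4}$, from which the apex has been cut away. A system of $m$ convex constraints on $z\in R^n$, together with affine mappings $x(z)$ and $t(z)$, is an *$\epsilon$-representation* of $Q_a$ of *size* $m$ if

(i) every point of $Q_a$ equals $(x(z),t(z))$ for some solution $z$;

(ii) every solution with $a\le t(z)\le1$ satisfies $|x(z)|\le t(z)+\epsilon$.

No restriction is placed on $n$ or on the coefficients. Linear equations need not be counted, since they can be eliminated. Every $\epsilon$-representation of $Q_0$ is also one of $Q_{1/4}$.

Ben-Tal and Nemirovski (Ref. 3) approximated the second-order cone to relative error $\epsilon\le1/2$ with $O(k\log(1/\epsilon))$ linear inequalities, and they proved that no linear system does better in order. Kocuk (Ref. 4) attained the same size with rational data. As far as we know, the lower bound has been available only for linear systems. Its proof counts extreme rays, of which a nonlinear set may have infinitely many.

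Nonlinear constraints can be much more economical than linear ones. A cross section of $Q_0$ is given by a single quadratic inequality. The logarithm on a fixed compact subinterval of $(0,\infty)$ has semidefinite approximations of size $O(\sqrt{\log(1/\epsilon)})$ (Ref. 5). The cone itself is approximated by the single analytic inequality $(|x|^2+\epsilon^2)^{1/2}\le t+\epsilon$.

The last example shows that a lower bound must involve some measure of faithfulness. Write

$$\delta_hf(z)=f(z+h)+f(z-h)-2f(z).$$

Faithful convexity says exactly that $\delta_hf(z)=0$ implies $\delta_{2h}f(z)=0$. We call a finite convex function *$\kappa$-faithful* if

$$\delta_{2h}f(z)\le\kappa\,\delta_hf(z)\qquad\text{for all } z,h. \tag{2}$$

Related doubling conditions occur in Monge–Ampère theory (Ref. 6). Convex quadratics are 4-faithful, and (2) is preserved by sums and affine substitutions.

Two further kinds of constraint will be considered. An *exponential* constraint has the form $e^{\alpha(z)}\le\beta(z)$ with $\alpha,\beta$ affine. A *planar* constraint has the form $\pi(z)\in E$, where $\pi:R^n\to R^2$ is affine and $E$ is any convex set. A constraint with $N$ terms in a geometric program, written in convex form, amounts to $N$ exponential constraints and one linear constraint. A separable convex constraint with $N$ terms amounts to $N+1$ planar constraints.

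Our aim is to determine how large $\kappa$, or the degree of a polynomial system, must be before nonlinearity reduces the size. Logarithms are natural unless marked otherwise.

**Theorem.** There are absolute constants $c,C>0$ with the following properties. Let $k\ge2$ and $d\ge2$ be integers, let $\kappa\ge4$, and let $0<\epsilon<1$.

(a) Let $m$ be the least size of an $\epsilon$-representation of $Q_a$ by $\kappa$-faithful functions, where $a=0$ or $a=1/4$. If $\kappa\epsilon\ge72$, then $m=1$. If $\kappa\epsilon\le c$ and $L=\log(1/(\kappa\epsilon))$, then

$$\frac{c\,kL}{\log(2+L^{-1}\log\kappa)}\le m\le C\,kL .$$

(b) Let $m$ be the least size of an $\epsilon$-representation of $Q_0$ by convex polynomials of degree at most $d$. If $d^2\epsilon\ge100$, then $m=1$. If $d^2\epsilon\le c$, then

$$c\,k\log\frac1{d^2\epsilon}\le m\le C\,k\log\frac1{d^2\epsilon}.$$

(c) Let $m$ be as in (b), with $Q_{1/4}$ in place of $Q_0$. If $d\ge1+4\log(1/\epsilon)$, then $m=1$. If $d\le\frac12\log(1/\epsilon)$ and $\epsilon\le c$, then

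$$c\,k\log(1/\epsilon)\le m\le C\,k\log(1/\epsilon).$$

(d) The lower bounds in (a)–(c) remain valid if exponential constraints are also admitted and counted in the size.

(e) If $\epsilon\le c$, every $\epsilon$-representation of $Q_{1/4}$ by planar constraints has size at least

$$c\,\min\Big\{\epsilon^{-1/8},\ \frac{k\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\}.$$

Part (a) locates the critical growth of $\kappa$. If $\kappa\le\epsilon^{-\gamma}$ with $\gamma<1$ fixed, the least size has order $k\log(1/\epsilon)$ as $\epsilon\to0$, just as for linear systems. At $\kappa=72/\epsilon$, it is 1. In (b), multiplying the degree by a constant near $d=\epsilon^{-1/2}$ lowers the size from order $k$ to 1.

Some margins are left open. The bounds in (a) can differ by a factor of order $\log\log\kappa$ when $\kappa$ is close to $1/\epsilon$. Part (c) finds the critical degree only up to a constant factor. We do not know whether the iterated logarithm in (e) can be removed.

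The idea of the lower bounds is visible in the case $\epsilon=0$, where no faithfully convex representation of $Q_{1/4}$ exists. Suppose there were one. For each unit vector $\varphi$, lift the segment $\{(t\varphi,t)\mid 1/4\le t\le1\}$ to a segment of solutions. A constraint function that vanishes at its midpoint vanishes on the segment, hence on the whole line. It is therefore constant on every parallel line (Ref. 7, Section 8). This is the step on which Ref. 1 turns.

Now, two distinct unit vectors $\theta,\varphi$ must have the same constraints active at their midpoints. From the midpoint for $\theta$, one can then move a little way backward, parallel to the line for $\varphi$. For small $\lambda>0$, this gives a solution with $(x,t)=(\frac58\theta-\lambda\varphi,\ \frac58-\lambda)$, contrary to (ii).

For $\epsilon>0$, the active constraints carry no such information. Instead, we prolong each lifted segment beyond the apex and record how much each constraint is violated there. Multipliers turn these records into an approximate nonnegative factorization, in the spirit of Yannakakis (Ref. 8).

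**Proof.** We begin with the lower bounds. Below, $C$ may change from line to line. A representation must have at least one constraint, so adjoining $a\le t(z)\le1$ at most triples its size. We may therefore assume that all solutions satisfy $|x(z)|\le t(z)+\epsilon$. Take $a=1/4$ and $\tau=1/8$ in (a) and (c). Take $a=0$ and $\tau=d^{-2}$ in (b).

For a unit vector $\theta\in R^k$, the affine function $t(z)-\theta\cdot x(z)$ is at least $-\epsilon$ on the solution set. By (1), there are numbers $y_i(\theta)\ge0$ such that

$$t(z)-\theta\cdot x(z)+2\epsilon+\sum_i y_i(\theta)f_i(z)\ge0\qquad\text{for all } z\in R^n. \tag{3}$$

For a unit vector $\varphi$, choose solutions lying over $(a\varphi,a)$ and $(\varphi,1)$. Parametrize the line through them so that $z_\varphi(t)$ lies over $(t\varphi,t)$. The functions

$$s_i(\varphi,t)=-f_i(z_\varphi(t))$$

are concave in $t$ and nonnegative on $[a,1]$. With $\Delta=1-\theta\cdot\varphi=\frac12|\theta-\varphi|^2$, inequality (3) gives

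$$\sum_i y_i(\theta)s_i(\varphi,t)\le t\Delta+2\epsilon\qquad\text{for all real } t. \tag{4}$$

Define

$$v_i(\varphi)=\tau^{-1}\max\{0,-s_i(\varphi,-\tau)\},\qquad M(\theta,\varphi)=\sum_iy_i(\theta)v_i(\varphi),\qquad \eta=2\epsilon/\tau .$$

We claim that

$$\Delta-\eta\le M(\theta,\varphi)\le K(\Delta+\eta), \tag{5}$$

where $K=24\kappa$ in (a), $K=28$ in (b), and $K=8\cdot4^d$ in (c). The left inequality follows from (4) at $t=-\tau$.

For the right inequality in (a), write $s(t)=s_i(\varphi,t)$. Condition (2) yields

$$2s(\tfrac58)-s(-\tfrac18)-s(\tfrac{11}8)\le\kappa\big[2s(\tfrac58)-s(\tfrac14)-s(1)\big]\le2\kappa\, s(\tfrac58).$$

Concavity and $s(\frac14)\ge0$ give $s(\frac{11}8)\le3s(\frac58)$. Hence, $-s(-\frac18)\le(2\kappa+1)s(\frac58)$, and $v_i(\varphi)\le24\kappa\, s_i(\varphi,\frac58)$. Now apply (4) at $t=5/8$.

In (b) and (c), let $G(t)$ be the sum of $y_i(\theta)s_i(\varphi,t)$ over the indices with $v_i(\varphi)>0$. This polynomial has degree at most $d$, and

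$$G(-\tau)=-\tau M(\theta,\varphi),\qquad 0\le G(t)\le t\Delta+2\epsilon\quad\text{on } [a,1].$$

We use Chebyshev's inequality (Ref. 9): a polynomial of degree at most $d$ and modulus at most 1 on $[-1,1]$ has modulus at most $T_d(|u|)$ at any real $u$ outside that interval, $T_d$ being the Chebyshev polynomial. In (c), this gives $|G(-\frac18)|\le T_d(2)(\Delta+2\epsilon)$. Since $T_d(2)\le4^d$, we obtain (5).

In (b), introduce the polynomial of degree $d-1$

$$\Phi_d(t)=\frac{1-T_d(1-2t)}{2d^2t}.$$

On $[-1,1]$, one has $|T_d|\le1$ and $|T_d'|\le d^2$. On $[1,\infty)$, one has $T_d'\ge d^2$. Therefore,

$$0\le\Phi_d(t)\le\min\{1,1/(d^2t)\}\ \text{ on }(0,1],\qquad \Phi_d(t)\ge1\ \text{ for } t\le0. \tag{6}$$

It follows that $|G\Phi_d|\le\tau\Delta+2\epsilon=\tau(\Delta+\eta)$ on $[0,1]$. Chebyshev's inequality then gives

$$\tau M(\theta,\varphi)\le|G(-\tau)\Phi_d(-\tau)|\le T_{2d}(1+2d^{-2})\,\tau(\Delta+\eta).$$

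Since $1+2d^{-2}\le\cosh(2/d)$, the first factor on the right is at most $\cosh4<28$. This completes the proof of (5).

We next show that (5) forces $M$ to have many terms. Suppose that (5) holds with $M(\theta,\varphi)=y(\theta)\cdot v(\varphi)$, where $y(\theta),v(\varphi)\in R^r_+$, $K\ge1$, and $\sigma=K\eta\le2^{-8}$. We assert that

$$r\,\log\Big(24+\frac{16\log K}{\log(1/\sigma)}\Big)\ge\frac{k-1}8\,\log\frac1\sigma. \tag{7}$$

Put $\Lambda=\sigma^{-1/4}\ge4$. Take a maximal set of points at mutual distances at least $2/\Lambda$ in the unit ball of $R^{k-1}$, and lift it to a hemisphere in $R^k$. By comparison of volumes, the resulting set $X$ has at least $(\Lambda/2)^{k-1}\ge\Lambda^{(k-1)/2}$ elements. For distinct $\theta,\varphi\in X$, (5) implies

$$M(\theta,\theta)\le\Lambda^{-4},\qquad \Lambda^{-2}\le M(\theta,\varphi)\le3K. \tag{8}$$

Discard any index for which $v_i$ vanishes on $X$; this can only decrease $r$. We normalize the others by the device behind Lozanovskii's factorization (Ref. 10). Let $\bar v$ maximize the product of the coordinates over the convex hull of $v(X)$. Its coordinates are positive, and optimality gives $\sum_iv_i(\varphi)/\bar v_i\le r$ on $X$. Also, $y(\theta)\cdot\bar v\le3K$. After dividing $v_i$ by $\bar v_i$ and multiplying $y_i$ by $\bar v_i$, we have

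$$\sum_iv_i(\varphi)\le r,\qquad\sum_iy_i(\theta)\le3K\qquad(\theta,\varphi\in X). \tag{9}$$

Let $J$ be the least integer with $3K\Lambda^{-J}\le\Lambda^{-3}$, so that $J\le5+\log K/\log\Lambda$. Partition $[0,\infty)$ into the intervals

$$[0,\Lambda^{-J}],\qquad(\Lambda^{-j},\Lambda^{1-j}]\quad(1\le j\le J),\qquad(l,l+1]\quad(l=1,2,\dots).$$

The *code* of $\varphi\in X$ is the list of intervals containing $v_1(\varphi),\dots,v_r(\varphi)$. Give the weight 0 to the first $J+1$ intervals and the weight $l$ to $(l,l+1]$. By (9), the weights in a code add up to at most $r$. Hence, there are at most $\binom{2r}r(J+1)^r\le(4J+4)^r$ codes.

If $\theta$ and $\varphi$ have the same code, then $v_i(\varphi)\le\Lambda v_i(\theta)+\Lambda^{-J}$ for every $i$. Consequently,

$$M(\theta,\varphi)\le\Lambda M(\theta,\theta)+3K\Lambda^{-J}\le2\Lambda^{-3}<\Lambda^{-2},$$

and (8) forces $\theta=\varphi$. Thus, $(4J+4)^r\ge\Lambda^{(k-1)/2}$, which proves (7).

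We have $\sigma=384\kappa\epsilon$ in (a) and $\sigma=56d^2\epsilon$ in (b). In (c), the assumption on $d$ gives $K\le8\epsilon^{-0.7}$ and $\sigma\le128\epsilon^{0.3}$. The three lower bounds follow from (7) when $c$ is small enough.

For (d), we recover (5) with two terms for each exponential constraint $f_i=e^{\alpha_i}-\beta_i\le0$. These functions are analytic, so (3) is still available. If a sum of finitely many finite convex functions is nonnegative, the summands have affine minorants whose sum is nonnegative (Ref. 7, Theorem 16.4). Hence, (3) remains true when each $y_i(\theta)e^{\alpha_i}$ is replaced by a suitable affine minorant.

Such a minorant is constant on the level sets of $\alpha_i$ and bounded above as $\alpha_i\to-\infty$. It can thus be written as $b_i(\theta)\alpha_i+b_i^0(\theta)$ with $b_i(\theta)\ge0$. Accordingly, (4) remains true when $y_is_i$ is replaced by the affine function

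$$w(t)=y\beta(t)-b\alpha(t)-b^0\ \ge\ y\,s(t).$$

Here, we have dropped the index and restricted all functions to the line $z_\varphi$.

Let $t_0=(1+a)/2$. We shall find numbers $v,\tilde v\ge0$, depending on $\varphi$ but not on $\theta$, such that

$$-\tau^{-1}w(-\tau)\le yv+b\tilde v\le Cw(t_0). \tag{10}$$

Note that $a+\tau\le3\tau$. Note also that a differentiable concave function $\psi\ge0$ on $[a,1]$ satisfies $|\psi'(t_0)|\le3\psi(t_0)$. This applies to $s$, $\beta$, and $w$.

Suppose first that the slope $\alpha'$ satisfies $|\alpha'|\le1$. Keep the previous definition of $v$, and put $\tilde v=0$. The left inequality in (10) holds because $w\ge ys$. The function $-s''=(\alpha')^2e^\alpha$ varies on $[-1,1]$ by a factor of at most $e^2$, and $2s(t_0)-s(a)-s(1)\le2s(t_0)$. Therefore, $|s''|\le Cs(t_0)$ on $[-1,1]$, and then $|s'|\le Cs(t_0)$ there as well. Thus, $-s(-\tau)\le s(a)-s(-\tau)\le C\tau s(t_0)$, which gives the right inequality.

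If $|\alpha'|>1$, put $v=3|\beta'|$ and $\tilde v=3|\alpha'|$. The left inequality follows from $-w(-\tau)\le w(a)-w(-\tau)\le3\tau|w'|$. Moreover,

$$\beta(t_0)=\tfrac12[\beta(a)+\beta(1)]\ge e^{\alpha(t_0)}\cosh\tfrac38,$$

so that $\beta(t_0)\le Cs(t_0)$. Hence, $y|\beta'|\le Cw(t_0)$ and $b|\alpha'|\le|w'|+y|\beta'|\le Cw(t_0)$. This proves (10).

Let each exponential constraint contribute $yv+b\tilde v$ to $M$. The modified inequality (4) at $-\tau$ gives $M\ge\Delta-\eta$. At $t_0$, it shows that these contributions total at most $C(\Delta+\eta)$. The other terms are estimated as before. Thus, (5) holds with $K+C$ in place of $K$ and at most twice as many terms, and (d) follows from (7).

We turn to (e), with constraints $\pi_i(z)\in E_i$, $i=1,\dots,m$, and lines $z_\varphi$ chosen as above for $a=1/4$. Put $\nu=\epsilon^{1/4}$. For small $\epsilon$, the same volume argument gives a finite set $X$ of at least $\epsilon^{-(k-1)/20}$ unit vectors with $\Delta\ge\nu^{1/2}$ for all distinct pairs.

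Let $D_i\subset E_i$ be the convex hull of the points $\pi_iz_\varphi(\frac14)$ and $\pi_iz_\varphi(1)$, $\varphi\in X$. Apply linear programming duality to the consistent polyhedral system $\pi_i(z)\in D_i$. For each $\theta\in X$, it provides affine functions $w_{i\theta}\ge0$ on $D_i$ such that

$$\sum_iw_{i\theta}(\pi_iz_\varphi(t))\le t\Delta+\epsilon\qquad(\varphi\in X,\ t\in R). \tag{11}$$

Fix $i$, drop it from the notation, and write $p_\varphi(t)=\pi z_\varphi(t)$. Put

$$S_\varphi=p_\varphi([\tfrac14,1]),\qquad e_\varphi=p_\varphi(-\tfrac18)=\tfrac32p_\varphi(\tfrac14)-\tfrac12p_\varphi(1).$$

By (11), $w_\theta\le3$ on $D$ and $w_\theta\le\nu^4$ on $S_\theta$. We claim that $X$ can be colored with $C\log(1/\nu)$ colors so that

$$w_\theta(e_\varphi)\ge-30\nu\qquad\text{whenever }\theta,\varphi\text{ have the same color.} \tag{12}$$

If $D$ has interior, John's ellipse theorem provides affine coordinates in which $D$ lies in the unit disk and contains a disk of radius $1/2$. If $D$ is a segment or a point, make it a diameter or the center of the unit disk. In that case, redefine $w_\theta$ off the affine hull of $D$ to be constant in the perpendicular directions; this does not affect the values $w_\theta(e_\varphi)$. In all cases, $|\nabla w_\theta|\le3$.

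The elements with $|\nabla w_\theta|\le\nu$ receive one color. They satisfy (12), since every $e_\varphi$ is within distance 1 of $D$. For the others, put $g_\theta=w_\theta/|\nabla w_\theta|$, so that $0\le g_\theta\le\nu^3$ on $S_\theta$. Divide the unit circle into arcs of length between $\nu/2$ and $\nu$, and group these elements by the arc containing $\nabla g_\theta$.

If $\theta$ and $\theta'$ are in one group, $g_\theta-g_{\theta'}$ is at most $\nu^3$ on $S_\theta$ and has gradient of length at most $\nu$. By symmetry, $|g_\theta-g_{\theta'}|\le4\nu$ on the disk of radius 2, which contains every $e_\varphi$. Draw an arrow from the group of $\varphi$ to the group of $\theta$ if $g_\theta(e_\varphi)<-10\nu$, and call $\varphi$ a witness for that arrow. There are no loops, because $g_\varphi(e_\varphi)\ge-\nu^3$.

To count the groups sending an arrow to a given group, fix a member $\theta$ of the latter and write $g=g_\theta$. Every witness $\varphi$ satisfies $g(e_\varphi)<-6\nu$, that is,

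$$g(p_\varphi(1))>3g(p_\varphi(\tfrac14))+12\nu .$$

Let $H$ be the least of the numbers $\nu,2\nu,4\nu,\dots$ that is at least $g(p_\varphi(\frac14))$. Then, $g$ takes every value in $[H,H+\nu]$ on $S_\varphi$. Since $g\le3$ on $D$, there are at most $C\log(1/\nu)$ possibilities for $H$.

Complete $g$ to Cartesian coordinates $(u,g)$, and let $\nabla g_\varphi=(\lambda_\varphi,\mu_\varphi)$. Along $S_\varphi$, the coordinate $g$ changes by at least $12\nu$, the coordinate $u$ by at most 2, and $g_\varphi$ by at most $\nu^3$. Hence, $12\nu|\mu_\varphi|\le2|\lambda_\varphi|+\nu^3$. As $\nabla g_\varphi$ is a unit vector and $\nu$ is small, this forces $|\lambda_\varphi|\ge\nu$. We may thus write $g_\varphi=\lambda_\varphi(u-\ell_\varphi(g))$ with $\ell_\varphi$ affine.

Suppose that two witnesses $\varphi,\psi$ have the same $H$ and that $\lambda_\varphi,\lambda_\psi$ have the same sign, say positive. At the points of $S_\varphi$, we have $\ell_\psi(g)\le u\le\ell_\varphi(g)+\nu^2$. Exchanging $\varphi$ and $\psi$, we get $|\ell_\varphi-\ell_\psi|\le\nu^2$ on $[H,H+\nu]$. The slopes of $\ell_\varphi$ and $\ell_\psi$ therefore differ by at most $2\nu$, and so do the directions of $\nabla g_\varphi$ and $\nabla g_\psi$. Witnesses with a given $H$ and a given sign thus belong to a bounded number of groups.

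It follows that each group receives arrows from at most $N=\lceil C\log(1/\nu)\rceil$ others. Every nonempty subgraph then has a vertex with at most $2N$ neighbors. By induction, the groups can be colored with $2N+1$ new colors so that no arrow joins groups of one color. Since $|\nabla w_\theta|\le3$, this proves (12).

If two distinct elements of $X$ have the same color for every $i$, then (11) at $t=-1/8$ gives $30m\nu\ge\nu^{1/2}/8-\nu^4$. In that case, $m\ge c\epsilon^{-1/8}$. Otherwise, $(C\log(1/\nu))^m\ge\epsilon^{-(k-1)/20}$. Either way, (e) holds.

It remains to construct the representations. Say that a convex function $F$ on $R^k\times R$ has *error* $\omega$ if $F\le0$ on $Q_0$ and if $F(x,t)\le0$ implies $|x|\le t+\omega$.

For $0<\omega\le1$ and $p=1+\omega$, the function $F(x,t)=|x|^p-t$ has error $\omega$, because Young's inequality gives $|x|\le|x|^p+\omega$. To estimate its constant in (2), let $q(x)=|x|^p$. For $x\ne0$, the eigenvalues of $\nabla^2q(x)$ are $p|x|^{p-2}$ and $p\omega|x|^{p-2}$. We have

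$$\delta_hq(x)=\int_{-1}^1(1-|u|)\;h\cdot\nabla^2q(x+uh)h\;du\ \ge\ p\omega|h|^2(|x|+|h|)^{p-2}$$

for $h\ne0$, the singularity at the origin being integrable. If $|x|\ge4|h|$, the same integral formula gives $\delta_{2h}q(x)\le4p|h|^2(|x|/2)^{p-2}\le(10/\omega)\delta_hq(x)$. If $|x|\le4|h|$, then $\delta_{2h}q(x)\le2(6|h|)^p\le(72/\omega)\delta_hq(x)$. Thus, $F$ is $(72/\omega)$-faithful. For $\omega=1$, it is quadratic and hence 4-faithful. Taking $\omega=\epsilon$ proves the first assertion of (a).

For polynomials, take a nonnegative convex polynomial $W$ on $R$ and a constant $\gamma$, and put

$$F(x,t)=W\Big(\frac{t-|x|}2\Big)+W\Big(\frac{t+|x|}2\Big)-\gamma. \tag{13}$$

With a real variable in place of $|x|$, this expression is jointly convex and is even in that variable. It is therefore nondecreasing in $|x|$, and $F$ is a convex polynomial whose degree does not exceed that of $W$.

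In (c), let $l$ be the largest even integer not exceeding $d$, and take $W(u)=(1-u)^l$ and $\gamma=1+(3/4)^l$. Then, $F\le0$ when $|x|=t\in[\frac14,1]$, and hence on $Q_{1/4}$. If $F(x,t)\le0$ and $|x|>t$, Bernoulli's inequality gives $|x|-t\le(3/4)^l$. This is at most $\epsilon$ when $d\ge1+4\log(1/\epsilon)$.

In (b), let $l=\lfloor(d+2)/4\rfloor\ge d/5$, and take

$$W(u)=l^4\int_u^1(s-u)\,\Phi_l(s)^4\,ds,\qquad\gamma=2.$$

This polynomial has degree $4l-2\le d$. It is convex and nonnegative, since $W''=l^4\Phi_l^4$ and $W(1)=W'(1)=0$. By (6),

$$W(0)\le l^4\int_0^\infty s\min\{1,(l^2s)^{-4}\}\,ds=1,\qquad W(u)\ge\tfrac12l^4u^2\quad\text{for } u\le0.$$

Hence, $W\le1$ on $[0,1]$, and (13) has error $4/l^2\le100/d^2$. This proves the first assertion of (b).

Finally, let $0<\rho\le1$. We show that one function $F$ of error $\omega$, after an affine substitution and together with $O(k\log(2/\rho))$ linear inequalities, yields a $3\rho\omega$-representation of $Q_0$. The linear part is the folding construction of Ref. 3, except that we retain the small residual coordinates.

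A *fold* replaces a coordinate $u$ by a new variable $u'$ subject to $u'\ge u$ and $u'\ge-u$. It never decreases the norm of a vector, and the *tight* choice $u'=|u|$ preserves it. In a plane, $j$ tight folds of the second coordinate, separated by rotations through $-\pi/2,-\pi/4,\dots$, bring the polar angle of any vector into $[0,2^{1-j}\pi]$.

Start with the $k$ coordinates of $x$, all active. In round $l=1,2,\dots$, pair off the active coordinates, leaving one over if necessary. Apply $l+\lceil\log_2(2\pi/\rho)\rceil$ folds to each pair in this way, and retire its second coordinate. Stop when one active coordinate $\xi$ remains, and let $\zeta\in R^{k-1}$ collect the retired ones. Round $l$ has at most $2^{1-l}k$ pairs, so there are $O(k\log(2/\rho))$ inequalities in all.

Every solution satisfies $\xi^2+|\zeta|^2\ge|x|^2$. With tight folds, equality holds and $\xi\ge0$. Moreover, the coordinates retired in round $l$ then form a vector of norm at most $2^{-l}\rho|x|$, so that $|\zeta|\le\rho|x|$.

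Now define

$$A=\frac{t-\xi}{\rho^2},\qquad B=t+\xi,\qquad\hat x=\frac13\Big(B-A,\ \frac{2\zeta}\rho\Big),\qquad\hat t=\frac{A+B}3,$$

and add the constraints

$$0\le A\le B,\qquad F(\hat x,\hat t)\le0. \tag{14}$$

If $|x|=t\le1$ and the folds are tight, then $t\le B\le2t$ and $AB=|\zeta|^2/\rho^2\le t^2$. Hence, $0\le A\le t\le B$ and $|\hat x|=\hat t\le1$, so (14) holds. Since $Q_0$ is the convex hull of these points $(x,t)$, condition (i) is satisfied.

Conversely, (14) implies $|\hat x|\le\hat t+\omega$. It also implies $0\le A+B\le4t$, because $2t=\rho^2A+B$. Squaring the first inequality, we find

$$4|\zeta|^2/\rho^2\le4AB+6\omega(A+B)+9\omega^2.$$

As $\rho^2AB=t^2-\xi^2$, it follows that

$$|x|^2\le\xi^2+|\zeta|^2\le t^2+6\rho^2\omega t+\tfrac94\rho^2\omega^2\le(t+3\rho\omega)^2,$$

which is condition (ii).

Choose $\rho=\epsilon/(3\omega)$. In (a), use $|x|^{1+\omega}-t$ with $\omega=\min\{1,72/\kappa\}$. In (b), use the polynomial of error $\omega=100/d^2$. In (c), use $|x|^2-t$ with $\omega=1$. This gives the three upper bounds and completes the proof.
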